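# The number of matrix-vector products needed for hyperparameter estimation in large-scale linear inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the prior variance of a linear-Gaussian inverse problem can be estimated from $k$ products with the forward operator, its adjoint and the prior covariance. Suppose that the prior predictive covariance has eigenvalues of order $j^{-\alpha}$, $\alpha>1$, and that $N$ of them exceed the noise level. We show that the optimal relative error is $\max\{N^{-1/2},k^{-1/2-1/\alpha}\}$. An explicit estimator attains this rate, and no adaptive randomized algorithm improves on it by more than a power of $\log k$. Full statistical accuracy therefore costs about $N^{\alpha/(\alpha+2)}$ products, polynomially fewer than the effective dimension $N$. In contrast, the generalized Golub–Kahan approximation of the marginal posterior needs order $N$ iterations to locate the hyperparameters within a factor of two. The lower bound rests on a polynomial approximation theorem for adaptive algorithms applied to perturbed Wishart matrices.

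## 1 Introduction

The solution of a Bayesian inverse problem depends on hyperparameters, such as the noise and prior variances, that are rarely known in advance. Empirical Bayes (EB) methods select them by maximizing the marginal posterior. In large problems the operators are available only through matrix-vector products (matvecs), and this step can cost much more than the reconstruction.

Hall-Hooper, Saibaba, Chung and Miller [1] reduce the cost with a low-rank approximation of the forward operator, obtained from the generalized Golub–Kahan (genGK) bidiagonalization. They bound the resulting error in the objective function, and they call for methods that depend less on low rank. Their work leaves a basic question open: how many matvecs does it take to estimate the hyperparameters themselves? Error bounds for the objective cannot settle this, because an estimator need not evaluate the objective.

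We answer the question in the access model of [1], which provides no square root or inverse of the prior covariance. We work in the two-hyperparameter setting singled out there, with polynomially decaying eigenvalues.

**Overview of main contributions.** Let $\beta=\frac12+\frac1\alpha$.

1. We construct an estimator that uses $k$ matvecs and has relative error $O(\max\{N^{-1/2},k^{-\beta}\})$ in the prior variance. It also estimates the noise variance (Theorem 3.1).
2. We prove that every algorithm has error at least of order $\max\{N^{-1/2},k^{-\beta}(\log k)^{-5}\}$. This is the main result (Theorem 3.2).
3. As the main tool, we show that the expected output of any adaptive matvec algorithm on a perturbed Wishart matrix is close to a low-degree polynomial in the perturbation (Proposition 3.3).
4. We show that the genGK objective has no stationary point near the true hyperparameters when the number of iterations lies between a large constant and a small multiple of $N$ (Proposition 3.4).

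**Other applications of our approach.** The lower bound holds for every estimator. It therefore covers summaries of Markov chain Monte Carlo and variational approximations, and models with further hyperparameters. When the forward operator is the identity, the results apply to Gaussian process regression and to variance component estimation.

### 1.1 Related work

Low-rank approximations of the marginal posterior are developed in [1, 2, 3, 4]. Stochastic trace estimators with preconditioning are used in [5, 6]. These works analyze the error in the objective, its gradient or the posterior approximation. Stankewitz and Szabó [7] give iteration counts that suffice for optimal posterior contraction under a given prior.

The closest statistical work is that of Stein, Chen and Anitescu [8], who bound the efficiency lost when the traces in the score equations are randomized. Our estimator combines that idea with quadratic unbiased estimation [9], randomized deflation [10], and the treatment of outlying eigenvalues in Krylov theory [11]. These ingredients are known. We are not aware of an earlier statement of the resulting rate, or of a lower bound on the statistical error under a matvec budget.

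Braverman, Hazan, Simchowitz and Woodworth [12] showed that adaptive queries to a Wishart matrix leave a Wishart Schur complement. We start from this fact; see also [13] for rectangular factors. Another approach reduces adaptive algorithms to block Krylov methods [14, 15]. That reduction grants the algorithm about $k^2$ Krylov vectors, which is too generous here, since they can deflate about $k^2$ eigenvalues. Our use of polynomial approximation to build statistically indistinguishable alternatives follows the moment-matching method of [16, 17].

### 1.2 Outline of the paper

Section 2 sets up the problem. Section 3 presents the estimator, the lower bound and the comparison with genGK. Section 4 gives conclusions and limitations. The proofs are in the appendices.

## 2 Background and Problem Setup

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the trace norm, and $\|X\|_r=(\mathbb E|X|^r)^{1/r}$ for a random variable $X$. A standard Gaussian vector or matrix has independent $\mathcal N(0,1)$ entries. The positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on $\alpha$ and the numbers $c_\pm$ below.

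### 2.2 Hierarchical Bayes formulation

Let $A\in\mathbb R^{m\times n}$, and let $Q_0$ be symmetric positive definite. The data are
$$d=As+e,\qquad s\sim\mathcal N(0,\theta_2Q_0),\qquad e\sim\mathcal N(0,\theta_1I_m),$$
with $s$ and $e$ independent. Our $\theta_2$ is the square of the parameter of the same name in [1]. Thus
$$d\sim\mathcal N(0,Z(\theta)),\qquad Z(\theta)=\theta_1I+\theta_2K,\qquad K=AQ_0A^\top .$$

Fix $\alpha>1$ and $0<c_-<c_+$. Let $\mathcal P$ be the class of pairs $(A,Q_0)$ for which the eigenvalues of $K$ satisfy
$$c_-j^{-\alpha}\le\lambda_j\le c_+j^{-\alpha},\qquad 1\le j\le m .$$
Such decay is typical of mildly ill-posed problems with Matérn priors. We assume $\theta_1\le\theta_2$ and define the *effective dimension*
$$N=\min\{m,(\theta_2/\theta_1)^{1/\alpha}\}.$$

### 2.3 The empirical Bayes method and its cost

With a flat hyperprior, the EB estimate minimizes
$$\mathcal F(\theta)=\tfrac12\log\det Z(\theta)+\tfrac12d^\top Z(\theta)^{-1}d .$$
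The Fisher information for $\log\theta_2$ is
$$\frac12\sum_j\Big(\frac{\theta_2\lambda_j}{\theta_1+\theta_2\lambda_j}\Big)^2\le CN. \tag{1}$$
Hence $N^{-1/2}$ is the benchmark for the relative error when computation is unlimited.

A *$k$-matvec algorithm* receives $d$ and computes at most $k$ products with $A$, $A^\top$ or $Q_0$. Each product may depend measurably on all earlier results and on a random seed. Arithmetic is exact, and all other computation is free.

### 2.4 Generalized Golub–Kahan bidiagonalization

Put $\widehat A=AQ_0^{1/2}$. Let $P_k$ be the orthogonal projector onto
$$\mathcal K_k=\operatorname{span}\{\widehat A^\top K^id:0\le i<k\}.$$
The approximation $\widetilde{\mathcal F}_k$ obtained from $k$ genGK iterations is $\mathcal F$ with $K$ replaced by $\widehat AP_k\widehat A^\top$ [1, Appendix B.2]. Equivalently,
$$\widetilde{\mathcal F}_k(\theta)=\tfrac12\log\det(\theta_1I+\theta_2\widehat AP_k\widehat A^\top)+\tfrac12\min_{x\in\mathcal K_k}\Big(\frac{\|d-\widehat Ax\|^2}{\theta_1}+\frac{\|x\|^2}{\theta_2}\Big). \tag{2}$$

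## 3 Optimal hyperparameter estimation

### 3.1 An estimator based on deflation

The estimator first projects out the dominant eigenspace of $K$, which is the part that a low-rank method keeps. It then applies a polynomial filter to the remainder.

Given $L,\eta>0$ and an integer $\ell\ge1$, define polynomials $\rho$ and $q$, of degrees $\ell$ and $\ell-1$, by
$$\rho(\lambda)=\frac{\sin((2\ell+1)t)}{(2\ell+1)\sin t}\quad\text{where }\sin^2t=\frac{\lambda+\eta}{L+\eta},\qquad q(\lambda)=\frac{1-\rho(\lambda)}{\lambda+\eta}. \tag{3}$$
The constants $\ell_0,c_1,C_0$ below are fixed in Appendix B.

**Algorithm 1.** For $\ell=\ell_0,2\ell_0,4\ell_0,\dots$, while $24\ell\le k$ and $\ell^{1+2/\alpha}\le c_1m$:

1. Draw standard Gaussian $\Omega\in\mathbb R^{m\times2\ell}$ and $g\in\mathbb R^m$. Let $\Pi$ be the orthogonal projector onto $\operatorname{range}(K\Omega)^\perp$, and put $K'=\Pi K\Pi$.
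2. With $L=C_0\ell^{-\alpha}$ and $\eta=L/\ell^2$, compute $u=q(K')\Pi d$ and $w=q(K')\Pi g$.
3. Solve
$$\begin{bmatrix}\eta^2\|w\|^2&\eta\,w^\top K'w\\ \eta\,w^\top K'w&\|K'w\|^2\end{bmatrix}\widehat\vartheta=\begin{bmatrix}\eta\|u\|^2\\u^\top K'u\end{bmatrix}.$$
4. Stop if $\widehat\vartheta_1\ge\widehat\vartheta_2$.

Return $\widehat\theta=(\eta\widehat\vartheta_1,\widehat\vartheta_2)$ from the last level executed.

### 3.2 Computational cost and error analysis

Level $\ell$ uses $4\ell$ products with $K$, hence $12\ell$ matvecs. The total is at most $k$. No initial guess for $\theta$ is needed.

**Theorem 3.1.** *For each $\delta\in(0,1)$ there are $\ell_0$ and $C$, depending on $\delta,\alpha,c_\pm$, with the following property. If $(A,Q_0)\in\mathcal P$ and $\min\{k,N\}\ge C$, then with probability at least $1-\delta$,*
$$|\widehat\theta_2/\theta_2-1|\le C\max\{N^{-1/2},k^{-\beta}\}.$$
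*If also $\theta_2/\theta_1\le m^\alpha$ and $k\ge N^{\alpha/(\alpha+2)}$, then $|\widehat\theta_1/\theta_1-1|\le Cm^{-1/2}$ on the same event.*

*Proof.* See Appendix B.

The exponent has a simple explanation. Deflation lowers the norm of $K$ to order $k^{-\alpha}$, and the filter resolves eigenvalues that are smaller by a further factor $k^2$. There are about $k^{1+2/\alpha}$ eigenvalues above that level. Each contributes a unit of information, although none is computed individually.

### 3.3 A lower bound for all algorithms

**Theorem 3.2.** *There is $c>0$ with the following property. Let $k\ge2$, let $A$ be any matrix of full row rank, and put*
$$\varepsilon=c\max\{N^{-1/2},\,k^{-\beta}(\log k)^{-5}\}.$$
*For every $k$-matvec algorithm there are $Q_0$ with $(A,Q_0)\in\mathcal P$ and $\theta_2'\in\{\theta_2,e^{\varepsilon}\theta_2\}$ such that, for data generated with $(\theta_1,\theta_2')$,*
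$$\mathbb P\big\{\widehat\theta_2/\theta_2'\notin(e^{-\varepsilon/2},e^{\varepsilon/2})\big\}\ge\tfrac13 .$$
*This holds even if the algorithm is given $A$, $\theta_1$ and the two candidate values.*

*Proof.* See Appendix D.

Together, the two theorems show that relative error $\varepsilon\ge CN^{-1/2}$ costs $\varepsilon^{-2\alpha/(\alpha+2)}$ matvecs, up to powers of $\log(1/\varepsilon)$. The benchmark $N^{-1/2}$ costs $N^{\alpha/(\alpha+2)}$. For example, $\alpha=5/2$ gives $N^{5/9}$. The lower bound holds however close $c_-$ is to $c_+$.

The proof hides a Wishart block of dimension about $k\log k$ in the spectrum of $K$. The next result shows that this block prevents the algorithm from resolving the eigenvalues below it.

**Proposition 3.3.** *Let $R\ge8$, $p\ge\max\{kR,R^3\}$ and $p\le D\le p+9R$ be integers. Let $M=GG^\top$, with $G\in\mathbb R^{D\times p}$ standard Gaussian. Consider any adaptive randomized algorithm that makes $k$ products with a symmetric matrix and outputs $\psi\in[0,1]$. There is a polynomial $P$ of degree less than $R$ in the entries of $\Theta$ such that, for every symmetric $\Theta$,*
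$$\big|\mathbb E\,\psi(M+\Theta)-P(\Theta)\big|\le(C\|\Theta\|_*)^R,$$
*where $C$ is an absolute constant.*

*Proof.* See Appendix C.

The restriction on the number of products is essential. If $D>p$, an algorithm that reads the whole matrix distinguishes $M$ from $M+tI$ for every $t\ne0$.

### 3.4 Comparison with the genGK approximation

**Proposition 3.4.** *Let $(A,Q_0)\in\mathcal P$ and $\min\{k,N\}\ge C$, and put $N_k=\min\{N,k^{1+2/\alpha}\}$. With probability at least $1-e^{-cN_k}$, every stationary point $\widetilde\theta$ of $\widetilde{\mathcal F}_k$ with $\widetilde\theta_1/\widetilde\theta_2\le4\theta_1/\theta_2$ satisfies*
$$\widetilde\theta_2\ge c\,\theta_2\min\{N/k,\;k^{2/\alpha}\}.$$
*In particular, on this event, if $C\le k\le N/C$ then no stationary point is within a factor of two of $\theta$ in both coordinates.*

*Proof.* See Appendix E.

The Krylov space fits about $N_k$ components of the data, but the log-determinant in (2) charges for only $k$ of them. The proposition does not conflict with the experiments in [1], where $k$ is large enough to make the objective accurate. It shows that an iteration count of order $N$ is necessary for that method, while Theorem 3.1 shows that it is not necessary for the problem.

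## 4 Conclusions

We have determined, up to logarithms, the tradeoff between matvecs and statistical accuracy in estimating the prior variance. The cost of full accuracy is $N^{\alpha/(\alpha+2)}$ rather than the effective dimension $N$.

Several questions remain. The bounds differ by a factor $(\log k)^5$. The lower bound counts products with $Q_0$, and it does not cover the model in which $Q_0^{1/2}$ is free and only $A$ and $A^\top$ are counted. The upper bound treats two variance parameters in a correctly specified model, with $\alpha$ and $c_\pm$ known.

## Appendix A. Elementary facts

**Lemma A.1.** *If $\eta\ge L/\ell^2$, the polynomial in (3) satisfies $\rho(-\eta)=1$ and $\rho(\lambda)^2\le\eta/(4(\lambda+\eta))$ on $[0,L]$. In particular, $\frac12\le(\lambda+\eta)q(\lambda)\le\frac32$ there.*

*Proof.* Letting $t\to0$ gives $\rho(-\eta)=1$. On $[0,L]$ we have $\rho^2\le(L+\eta)/((2\ell+1)^2(\lambda+\eta))$, and $L+\eta\le(\ell^2+1)\eta\le(2\ell+1)^2\eta/4$. ∎

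**Lemma A.2.** *Let $h$ be analytic with $|h|\le3$ on the closed disc $|t|\le1/X$. Let $h_R$ be its Taylor polynomial of degree less than $R$. For all real $t\ge0$,*
$$|h(t)\mathbf 1\{tX\le\tfrac12\}-h_R(t)|\le6(2tX)^R .$$

*Proof.* The $j$th coefficient is at most $3X^j$ in modulus. If $tX\le\frac12$, sum the tail of the series. Otherwise $|h_R(t)|\le3\sum_{j<R}2^{-j}(2tX)^j\le6(2tX)^R$. ∎

We also use the Markov and Nikolskii inequalities. A polynomial $u$ of degree at most $R$ on an interval $I$ satisfies
$$\|u'\|_\infty\le\frac{2R^2}{|I|}\|u\|_\infty,\qquad \|u\|_\infty^2\le\frac{(R+1)^2}{|I|}\int_Iu^2 . \tag{4}$$
Finally, chi-squared variables satisfy
$$\|\chi_n^2-n\|_r\le C(\sqrt{nr}+r),\qquad \|1/\chi_n^2\|_r\le\frac1{n-2r}\quad(n>2r). \tag{5}$$

## Appendix B. Proof of Theorem 3.1

**One level.** Fix $\ell\ge4$ and put $J=\ell^{1+2/\alpha}$, so that $\eta=C_0J^{-\alpha}$. By [10, Corollary 10.9], except with probability $6e^{-\ell}$,
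$$\|\Pi K\|\le C\Big(\lambda_{\ell+1}+\ell^{-1/2}\big(\textstyle\sum_{j>\ell}\lambda_j^2\big)^{1/2}\Big)\le C_0\ell^{-\alpha}.$$
This defines $C_0$. Condition on such an $\Omega$.

The eigenvalues $\lambda_j'$ of $K'$ on $\operatorname{range}\Pi$ lie in $[0,L]$. By interlacing, $\lambda_{j+2\ell}\le\lambda_j'\le\lambda_j$. In the corresponding eigenbasis, $\Pi d$ has coordinates $(\theta_1+\theta_2\lambda_j')^{1/2}s_j$ and $\Pi g$ has coordinates $g_j$, where all $s_j,g_j$ are independent standard normal.

Put $\vartheta=(\theta_1/\eta,\theta_2)^\top$ and $f_j=q(\lambda_j')(\eta,\lambda_j')^\top$. The system in Algorithm 1 is
$$\Gamma\widehat\vartheta=\sum_js_j^2f_jf_j^\top\vartheta,\qquad\Gamma=\sum_jg_j^2f_jf_j^\top .$$
By Lemma A.1,
$$0\le f_{j1}\le\tfrac32,\qquad 0\le f_{j2}\le C\min\{1,(J/j)^\alpha\}.$$
Moreover, $f_{j1}\ge c$ for $j\ge J$, and $f_{j2}\ge c$ for $j\le J$.

Assume $J\le m/6$. Each entry of $\Gamma$ has variance at most a constant times its mean. By Chebyshev's inequality, except with probability $C/J$,
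$$\Gamma_{11}\ge cm,\qquad\Gamma_{22}\ge cJ,\qquad0\le\Gamma_{12}\le CJ .$$
Choose $c_1\le1/6$ so that these bounds and $J\le c_1m$ imply $\det\Gamma\ge\Gamma_{11}\Gamma_{22}/2$.

The vector $r=\Gamma(\widehat\vartheta-\vartheta)=\sum_j(s_j^2-g_j^2)f_jf_j^\top\vartheta$ satisfies $\mathbb Er_1^2\le Cm\|\vartheta\|^2$ and $\mathbb Er_2^2\le CJ\|\vartheta\|^2$. Cramer's rule gives
$$|\widehat\vartheta_1-\vartheta_1|\le C\frac{|r_1|+|r_2|}m,\qquad|\widehat\vartheta_2-\vartheta_2|\le C\Big(\frac{|r_1|}m+\frac{|r_2|}J\Big).$$
Hence, for every $x>0$, except with probability $C/x^2+C/J$,
$$|\widehat\vartheta_1-\vartheta_1|\le x\|\vartheta\|m^{-1/2},\qquad|\widehat\vartheta_2-\vartheta_2|\le x\|\vartheta\|J^{-1/2}. \tag{6}$$

**The stopping rule.** The ratio $t_\ell=\vartheta_1/\vartheta_2=\theta_1J^\alpha/(C_0\theta_2)$ grows by the factor $2^{\alpha+2}>8$ at each level. If $\min\{k,N\}$ is large, the first level exists and has $t_\ell\le\frac12$.

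At all levels with $t_\ell\le2^{\alpha+3}$ we have $\|\vartheta\|\le C\theta_2$. Apply (6) with $x=c\sqrt J$ at these levels. The failure probabilities form a geometric series, with sum at most $\delta/2$ if $\ell_0$ is large. Outside this failure event, both errors in (6) are at most $\theta_2/5$ at all these levels.

The test in step 4 then fails whenever $t_\ell\le\frac12$, and it succeeds at the first level with $t_\ell\ge2$. The returned level is therefore one of at most three deterministic candidates:

- a level with $\frac12<t_\ell\le2^{\alpha+3}$, for which $J\ge cN$;
- the last admissible level, if it has $t_\ell\le\frac12$, for which $J\ge c\min\{k^{1+2/\alpha},m\}$.

Apply (6) at these candidates with $x=C\delta^{-1/2}$, enlarging $\ell_0$ if necessary. This proves the bound for $\widehat\theta_2$.

Under the additional assumptions, each candidate has $J\ge cN=c(\theta_2/\theta_1)^{1/\alpha}$. Thus $\eta\theta_2\le C\theta_1$, and (6) gives $|\widehat\theta_1-\theta_1|\le C\theta_1m^{-1/2}$. ∎

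## Appendix C. Proof of Proposition 3.3

All constants in this appendix are absolute. By averaging over the seed, we may take the algorithm to be deterministic. We may also assume that its queries $v_1,\dots,v_k$ are orthonormal.

Let $V$ and $Y$ be the matrices of queries and responses, and put
$$B=V^\top Y,\qquad E=I-VB^{-1}Y^\top .$$
A subscript $i$ denotes these matrices after $i$ queries.

### C.1 The density of the transcript

Let the input be $M$, and put $M_i=M-Y_iB_i^{-1}Y_i^\top=ME_i$. Given the first $i$ responses, the restriction of $M_i$ to $\operatorname{range}(V_i)^\perp$ has the law of $G_iG_i^\top$, with $G_i$ standard Gaussian of size $(D-i)\times(p-i)$.

This follows by induction, as in [12]. Rotate the columns of $G_i$ so that the row $v_{i+1}^\top G_i$ becomes $(\chi_i,0,\dots,0)$. The other rows remain independent and Gaussian. Their first column is a vector $\zeta_i$, and their remaining columns form $G_{i+1}$. Thus
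$$M_iv_{i+1}=\chi_i^2v_{i+1}+\chi_i\zeta_i, \tag{7}$$
where $\chi_i^2$ is chi-squared with $p-i$ degrees of freedom, and $\zeta_i$ is an independent standard Gaussian vector in $\operatorname{range}(V_{i+1})^\perp$.

The vectors $w_i=E_iv_{i+1}$, $0\le i<k$, form an $M$-orthogonal basis of $\operatorname{range}V$. They satisfy $Mw_i=M_iv_{i+1}$ and $w_i^\top Mw_i=\chi_i^2$. Therefore
$$\det B=\prod_i\chi_i^2,\qquad VB^{-1}V^\top=\sum_i\frac{w_iw_i^\top}{\chi_i^2}. \tag{8}$$

Record response $i+1$ by its coordinates in a measurably chosen orthonormal basis of $\operatorname{range}(V_i)^\perp$. Its other coordinates are determined by symmetry. The vector in (7) has density proportional to
$$(\chi_i^2)^{(p-D-1)/2}\exp\big(-\|M_iv_{i+1}\|^2/(2\chi_i^2)\big).$$
Multiplying over $i$ and using (8), the transcript has Lebesgue density
$$f(V,Y)\propto(\det B)^{(p-D-1)/2}\exp\big(-\tfrac12\operatorname{tr}(YB^{-1}Y^\top)\big)\mathbf 1\{B\succ0\}.$$

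An algorithm run on $M+\Theta$ is also an adaptive algorithm on $M$. Each of its responses is shifted by a vector determined by the past. Its transcript therefore has density $f(V,Y-\Theta V)$.

### C.2 A moment bound

Fix $H\succeq0$ with $\operatorname{tr}H=1$. Define
$$a=\operatorname{tr}(B^{-1}V^\top HV),\qquad b=\operatorname{tr}(E^\top HE),\qquad X=10(1+Ra+b),$$
with $X=\infty$ if $B$ is not positive definite. We claim that every adaptive algorithm with input $M$ satisfies
$$\|X\|_R\le C. \tag{9}$$
By Minkowski's inequality, it suffices to treat $H=xx^\top$ with $\|x\|=1$.

Put $x_i=E_i^\top x\in\operatorname{range}(V_i)^\perp$. By (7) and (8),
$$x_{i+1}=x_i-(v_{i+1}^\top x_i)(v_{i+1}+\zeta_i/\chi_i),\qquad a=\sum_{i<k}\frac{(v_{i+1}^\top x_i)^2}{\chi_i^2},\qquad b=\|x_k\|^2 .$$
Write $x_i=\|x_i\|(\gamma v_{i+1}+\sqrt{1-\gamma^2}\,y)$, with $y$ a unit vector orthogonal to $\operatorname{range}V_{i+1}$. Then $\|x_{i+1}\|^2=\|x_i\|^2(1+\Delta)$, where
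$$\Delta=\gamma^2\Big(\frac{\|\zeta_i\|^2}{\chi_i^2}-1\Big)-2\gamma\sqrt{1-\gamma^2}\,\frac{y^\top\zeta_i}{\chi_i}.$$

Condition on the past, and note that $p-i\ge p/2$. We have
$$\mathbb E\Delta=\gamma^2\Big(\frac{D-i-1}{p-i-2}-1\Big)\le \frac{CR}p .$$
By (5) and Hölder's inequality, $\|\Delta\|_r\le C\sqrt{r/p}$ for $2\le r\le2R$. Taylor's formula, the Cauchy–Schwarz inequality and $p\ge R^3$ give
$$\mathbb E(1+\Delta)^R\le1+R\,\mathbb E\Delta+R^2\|\Delta\|_4^2(1+\|\Delta\|_{2R})^R\le1+CR^2/p .$$
It follows that $\mathbb E\|x_i\|^{2R}\le\exp(CkR^2/p)\le e^{CR}$ for $i\le k$. Hence $\|b\|_R\le C$. Since $\chi_i$ is independent of $x_i$, we also get $\|a\|_R\le Ck/p\le C/R$. This proves (9).

### C.3 Expansion of the likelihood ratio

Let $\|\Theta\|_*=1$ and take $H=|\Theta|$. Then $\Theta=H^{1/2}\Sigma H^{1/2}$ with $\|\Sigma\|\le1$. Put $Y(t)=Y-t\Theta V$ and $B(t)=B-tV^\top\Theta V$.

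Substituting $Y(t)=YB^{-1}B(t)-tE^\top\Theta V$ gives
$$Y(t)B(t)^{-1}Y(t)^\top-YB^{-1}Y^\top=-t\Theta+tE^\top\Theta E+t^2E^\top\Theta VB(t)^{-1}V^\top\Theta E. \tag{10}$$
The matrix $B^{-1/2}V^\top\Theta VB^{-1/2}$ has trace norm at most $a$. The matrix $B^{-1/2}V^\top\Theta E$ has squared Frobenius norm at most $ab$. For complex $t$ with $|t|a\le\frac12$, we therefore have
$$|\log\det(B^{-1}B(t))|\le2|t|a,$$
and the trace of (10) has modulus at most $|t|(1+2b)$.

Since $|p-D-1|/2\le5R$, the ratio $h(t)=f(V,Y(t))/f(V,Y)$ extends analytically to $|t|\le1/X$. On that disc $|\log h(t)|\le|t|X$, so $|h|\le3$.

The $j$th Taylor coefficient of $h$ is a homogeneous polynomial $h^{[j]}(\Theta)$ of degree $j$ in $\Theta$. Its definition does not involve $H$. It is bounded by $3X^j$, so it is integrable for $j<R$ by (9). Define
$$P(\Theta)=\sum_{j<R}\mathbb E\big[\psi\,h^{[j]}(\Theta)\big],$$
with the expectation taken under input $M$.

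Let $t>0$. Change measure on the event $\{tX\le\frac12\}$ and apply Lemma A.2. This gives
$$|\mathbb E\,\psi(M+t\Theta)-P(t\Theta)|\le6(2t)^R\,\mathbb EX^R+\mathbb P_{M+t\Theta}\{tX>\tfrac12\}. \tag{11}$$

It remains to bound the last probability. Under input $M+t\Theta$, the observed transcript is $(V,Y+t\Theta V)$, where $(V,Y)$ is the transcript of an adaptive algorithm on $M$. Use primes for quantities computed from the observed transcript.

If $tX\le\frac18$, then $B'\succeq B/2$, so $a'\le2a$. Also $E'=(I-tVB'^{-1}V^\top\Theta)E$, so $b'\le(1+ta')^2b\le4b$. Thus $X'\le4X$, and $tX'\le\frac12$. By (9), the last term of (11) is at most $\mathbb P\{8tX>1\}\le(Ct)^R$. This completes the proof. ∎

## Appendix D. Proof of Theorem 3.2

### D.1 Reductions

Given $K\succ0$, put $Q_0=A^+K(A^+)^\top+I-A^+A$, where $A^+$ is the pseudoinverse. Then $Q_0\succ0$ and $AQ_0A^\top=K$. A product with $Q_0$ requires one product with $K$. It therefore suffices to consider algorithms that know $A$ and make $k$ products with $K$.

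Let $\psi\in\{0,1\}$ be the output of such an algorithm. For a random $K$ whose law does not depend on $\theta$, let $\Psi(\theta_2)=\mathbb E\psi$. Suppose that the spectrum of $K$ is admissible for $\mathcal P$ with probability at least $0.9$, and that
$$\Big|\frac{d\Psi}{d\log\theta_2}\Big|\le\frac1{10\varepsilon} \tag{12}$$
between the two candidate values. Take $\psi=\mathbf 1\{\widehat\theta_2\ge e^{\varepsilon/2}\theta_2\}$. The average of its two error probabilities is at least $0.45$. Inadmissible $K$ contribute at most $0.1$. Hence some admissible $K$ has average error at least $0.35$, which proves the theorem.

For a fixed admissible $K$, the Cauchy–Schwarz inequality and (1) bound the derivative by $C\sqrt N$. This gives the term $N^{-1/2}$. For the other term, we construct a random $K$ for which the derivative is at most $Ck^\beta(\log k)^5$ for all $\theta_2$.

We may assume that $k$ is large, since extra products can be ignored. By rescaling, we may assume $c_-<1<c_+$. We treat the noise $e$ as part of the algorithm's own randomness.

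### D.2 The random instance

Set
$$R=\lceil10\log k\rceil,\qquad\nu=8R,\qquad p=(k+1)R,\qquad z_0=c_2/p .$$
The absolute constant $c_2\le e^{-4}$ is fixed in Section D.3. Choose an integer $J\in[C_2p^{1+2/\alpha},C_2p^{1+2/\alpha}+\nu]$ such that $\nu$ divides $m-J-p$. The constant $C_2$ is fixed below.

Since $R^3\sqrt J\le Ck^\beta(\log k)^5$, it suffices to prove
$$|d\Psi/d\log\theta_2|\le CR^3\sqrt J. \tag{13}$$
If $m-p<2(R+1)^2J$, the bound $C\sqrt N$ for a fixed $K$ already gives this. We therefore assume $m-p\ge2(R+1)^2J$.

Put $n_c=(m-J-p)/\nu$. Draw the following independently:

- the nonzero eigenvalues $\mu_1,\dots,\mu_p$ of $GG^\top$, where $G\in\mathbb R^{(p+\nu)\times p}$ is standard Gaussian;
- points $x_1,\dots,x_{n_c}$, uniform on $[J,m-p]$, from which we set $z_i=z_0(J/x_i)^\alpha$;
- a Haar orthogonal matrix $U$ of order $m-J$.

With $\kappa=J^{-\alpha}/z_0$, define
$$K=\operatorname{diag}(1^{-\alpha},\dots,J^{-\alpha})\ \oplus\ \kappa\,U\big(\operatorname{diag}(\mu)\oplus z_1I_\nu\oplus\dots\oplus z_{n_c}I_\nu\big)U^\top .$$
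We call the block $z_iI_\nu$ *cluster $i$*.

Let $W=p+\nu\sum_l\mu_l^{-1}$. The diagonal entries of $(G^\top G)^{-1}$ are distributed as $1/\chi^2_{\nu+1}$, so (5) gives
$$\|W\|_{R+1}\le3p. \tag{14}$$

**Admissibility.** Fix $\delta\in(0,1)$ such that $(1+\delta)^{-\alpha}\ge c_-$ and $(1-\delta)^{-2\alpha}\le c_+$. Choose $C_2$ so large that $9p\kappa\le(p/\delta)^{-\alpha}$.

With probability tending to one as $k\to\infty$, we have $\max_l\mu_l\le9p$, by the usual Gaussian norm bound. By (14), we also have $\min_l\mu_l\ge\nu/W\ge z_0$. Then every $\kappa\mu_l$ lies in $[J^{-\alpha},(p/\delta)^{-\alpha}]$.

Write the other eigenvalues as $y_j^{-\alpha}$, with $y_1\le\dots\le y_{m-p}$. For $x\in[J,m-p]$, the count $\#\{j:y_j\le x\}$ has mean $x$ and variance at most $\nu x$. Apply Chebyshev's inequality on a fine geometric grid, and use monotonicity between grid points. This shows that $|y_j/j-1|\le\delta$ for all $j$, except with probability $C\nu/J\to0$.

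On these events,
$$((1+\delta)j)^{-\alpha}\le\lambda_j\le((1-\delta)^2j)^{-\alpha}.$$
For the lower bound, use $\lambda_j\ge y_j^{-\alpha}$ when $j\le m-p$, and $\lambda_j\ge(m-p)^{-\alpha}$ otherwise. For the upper bound, use $\lambda_j\le\max\{y_j^{-\alpha},(p/\delta)^{-\alpha}\}$ when $j\le p/\delta$, and $\lambda_j\le y_{j-p}^{-\alpha}$ otherwise. Thus $K$ is admissible with probability at least $0.9$, uniformly in $m$.

**The score.** In the eigenbasis of $K$, the noiseless data have coordinates $(\theta_2\lambda)^{1/2}s$, where $\lambda$ runs over the eigenvalues and the variables $s$ are independent standard normal. Hence
$$\frac{d\Psi}{d\log\theta_2}=\mathbb E\Big[\psi\Big(S_0+\sum_{i=1}^{n_c}S_i\Big)\Big]. \tag{15}$$
Here $S_i$ is the sum of $(s^2-1)/2$ over cluster $i$, and $S_0$ is the same sum over the remaining $J+p$ coordinates.

We will subtract from the score a random variable that is almost uncorrelated with $\psi$.

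### D.3 The contribution of one cluster is nearly polynomial

Fix $\theta_2$. For $0<z\le z_0$ and $v>0$, modify the experiment as follows. Replace $\operatorname{diag}(\mu)\oplus z_1I_\nu$ by $GG^\top+zI$. Replace the data in that block by $(\theta_2\kappa)^{1/2}(Gs'+\sqrt v\,\xi)$, with $s'$ and $\xi$ independent standard Gaussian vectors. Let $F(z,v)$ be the resulting expectation of $\psi$.

This experiment can be simulated with $k+1$ products with
$$\begin{bmatrix}s'^\top\\G\end{bmatrix}\begin{bmatrix}s'^\top\\G\end{bmatrix}^\top+\Theta,\qquad\Theta=\begin{bmatrix}0&\sqrt v\,\xi^\top\\ \sqrt v\,\xi&zI\end{bmatrix}.$$
The first column supplies the data in the block. Each further product supplies a product with $GG^\top+zI$. The simulator draws everything else itself, without knowing $z$, $v$ or $\xi$.

Apply Proposition 3.3 with $D=p+\nu+1$, and average over $\xi$. Odd powers of $\sqrt v$ vanish by symmetry. Also $\|\Theta\|_*\le z(p+\nu)+2\sqrt v\|\xi\|$. We obtain a polynomial $P(z,v)$ of degree less than $R$ such that
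$$|F(z,v)-P(z,v)|\le\delta_z:=(C_3pz)^{R/2}\qquad(z\le v\le2z), \tag{16}$$
where $C_3\ge1$ is absolute. Set $c_2=e^{-4}/C_3$. Then $\sqrt{\delta_z}\le e^{-R}z/z_0$.

To differentiate (16), consider $v=z(1+h)$ with $h\in[0,1]$. In $F$, only $p+\nu$ Gaussian variances depend on $h$. They are affine in $h$, with logarithmic derivatives in $[0,1]$. Differentiating the Gaussian density twice gives $|\partial_h^2F|\le Cp$. Since $|P|\le2$ on this segment, (4) gives $|\partial_h^2P|\le8R^4$. A difference quotient with step $\sqrt{\delta_z}$ now yields
$$\big|z\,\partial_vF(z,z)-z\,\partial_vP(z,z)\big|\le Cp^2e^{-R}z/z_0. \tag{17}$$
The function $z\,\partial_vP(z,z)$ belongs to $\mathcal U=\operatorname{span}\{z,\dots,z^R\}$.

We next express $z\,\partial_vF(z,z)$ in terms of the original experiment. The vector $\mu$ has the Laguerre density, proportional to
$$\prod_l\mu_l^{(\nu-1)/2}e^{-\mu_l/2}\prod_{l<l'}|\mu_l-\mu_{l'}| .$$
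The matrix $GG^\top+zI$ has the eigenvalue $z$ with multiplicity $\nu$. Its other eigenvalues are a shifted copy of $\mu$. Relative to the law of $\mu$, they have density
$$\omega(z)=e^{pz/2}\prod_l(1-z/\mu_l)_+^{(\nu-1)/2}.$$
Its eigenvectors are absorbed by $U$.

In terms of the shifted eigenvalues $\mu_l$, the data variances in the block are $\theta_2\kappa(\mu_l-z+v)$ and $\theta_2\kappa v$. At $v=z$ they agree with those of the original experiment. Differentiating in $v$ gives
$$z\,\partial_vF(z,z)=\mathbb E\big[\psi\,\omega(z)(S_1+zT)\,\big|\,z_1=z\big],\qquad T=\sum_{l=1}^p\frac{s_l^2-1}{2\mu_l}. \tag{18}$$
The clusters are exchangeable, so the same identity holds for each of them.

We record three properties of $\omega$ on $[0,z_0]$:
$$0\le\omega\le2,\qquad|1-\omega(z)|\le zW,\qquad|\omega(z)-\omega_R(z)|\le8(2zW)^R. \tag{19}$$
Here $\omega_R$ is the Taylor polynomial of degree less than $R$. The first two follow from $e^{pz/2}\le1+pz$ and Bernoulli's inequality. For the third, $\omega$ extends analytically to $|z|\le1/W$, with $|\log\omega|\le|z|W$ there. Apply Lemma A.2, and use $\omega\le2$ when $zW>\frac12$.

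### D.4 A weight that annihilates polynomials

Let $\varrho$ be $\nu n_c$ times the law of $z_1$. Equivalently, $\varrho$ is the image of Lebesgue measure on $[J,m-p]$ under $x\mapsto z_0(J/x)^\alpha$. Thus
$$\int(z/z_0)\,d\varrho\le\frac J{\alpha-1}. \tag{20}$$
The density of $\varrho$ is at least $J/(\alpha z_0)$ on its support $[z_{\min},z_0]$, and $z_{\min}\le z_0/(2(R+1)^2)$.

Let $u\in\mathcal U$, and take supremum norms over $[0,z_0]$. By (4), the interval $[0,z_{\min}]$ carries at most half of $\int_0^{z_0}u^2$. Using (4) again, together with $u(0)=0$, we obtain
$$\int u^2\,d\varrho\ge\frac{J\|u\|_\infty^2}{2\alpha(R+1)^2},\qquad|u(z)|\le2R^2\|u\|_\infty\frac z{z_0}.$$
With (20), these give $(\int u\,d\varrho)^2\le CR^6J\int u^2\,d\varrho$.

Now let $u$ be the orthogonal projection of the constant $1$ onto $\mathcal U$ in $L^2(\varrho)$, and put $\varphi=1-u$. Since $\int u\,d\varrho=\int u^2\,d\varrho$, we have
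$$\varphi\perp\mathcal U,\qquad\int u^2\,d\varrho\le CR^6J,\qquad\|\varphi\|_\infty\le CR^4. \tag{21}$$

### D.5 The bound on the derivative

Define
$$S^*=\sum_i\varphi(z_i)\,\omega(z_i)\,(S_i+z_iT).$$
By (17), (18), (20) and (21),
$$|\mathbb E[\psi S^*]|=\frac1\nu\Big|\int\varphi(z)\,z\,\partial_vF(z,z)\,d\varrho\Big|\le CR^4p^2e^{-R}J\le1$$
for large $k$, because $J\le Cp^3$ and $e^{-R}\le k^{-10}$.

Subtract $S^*$ from the score in (15), and use $0\le\psi\le1$. This gives
$$\Big|\frac{d\Psi}{d\log\theta_2}\Big|\le1+\mathbb E|S_0|+\mathbb E\Big|\sum_i(1-\varphi\omega)(z_i)S_i\Big|+\mathbb E|T\Xi|,\qquad\Xi=\sum_iz_i\varphi(z_i)\omega(z_i).$$
We bound the three expectations separately.

For the first, $\mathbb ES_0^2=(J+p)/2\le J$.

For the second, the $S_i$ are independent of each other and of the spectrum, with mean zero and variance $\nu/2$. Write $1-\varphi\omega=(1-\omega)+u\omega$. By (14) and (19)–(21), the second moment of the sum is
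$$\frac12\int\mathbb E(1-\varphi\omega)^2\,d\varrho\le\int\big(9p^2z^2+4u^2\big)\,d\varrho\le CR^6J .$$

For the third, condition on $\mu$. Then $T$ and $\Xi$ are independent, and $\mathbb E[T^2\mid\mu]\le W^2$. Moreover,
$$\operatorname{Var}(\Xi\mid\mu)\le4\int z^2\varphi^2\,d\varrho\le Cz_0^2R^6J .$$
Since $z\,\omega_R(z)\in\mathcal U$, the orthogonality in (21) and the last bound in (19) give
$$|\mathbb E[\Xi\mid\mu]|=\frac1\nu\Big|\int\varphi\,z\,(\omega-\omega_R)\,d\varrho\Big|\le CR^4\int z(2zW)^R\,d\varrho .$$
Using (14), (20) and $6pz_0\le e^{-1}$, we conclude that
$$\mathbb E|T\Xi|\le Cpz_0R^3\sqrt J+CR^4\int(6pz)^{R+1}\,d\varrho\le CR^3\sqrt J+CR^4e^{-R}J\le CR^3\sqrt J .$$

These bounds prove (13). Hence (12) holds when the constant $c$ in the definition of $\varepsilon$ is small enough. ∎

## Appendix E. Proof of Proposition 3.4

Let $\Phi_\eta(x)=\|d-\widehat Ax\|^2+\eta\|x\|^2$. Let $\widetilde\theta$ be a stationary point, put $\widetilde\eta=\widetilde\theta_1/\widetilde\theta_2$, and let $x_k$ minimize $\Phi_{\widetilde\eta}$ over $\mathcal K_k$.

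Differentiate (2) with respect to $\log\theta_2$. The first term contributes at most $k/2$, and the second contributes $-\|x_k\|^2/(2\widetilde\theta_2)$. Therefore
$$\widetilde\theta_2\ge\|x_k\|^2/k. \tag{22}$$

Put $\ell=\lfloor k/2\rfloor$, $L=c_+\ell^{-\alpha}$ and $\eta=\max\{4\theta_1/\theta_2,L/\ell^2\}$. Then $\eta\ge\widetilde\eta$. With $\rho$ from (3), define
$$\bar\rho(\lambda)=\rho(\lambda)\prod_{i\le\ell}\frac{\lambda_i-\lambda}{\lambda_i+\eta}.$$
This polynomial has degree at most $k$, and $\bar\rho(-\eta)=1$. By Lemma A.1, $\bar\rho(\lambda_j)^2\le\eta/(4(\lambda_j+\eta))$ for every $j$.

Let $\bar q=(1-\bar\rho)/(\lambda+\eta)$ and $x=\widehat A^\top\bar q(K)d\in\mathcal K_k$. Write $d_j$ for the coordinates of $d$ in the eigenbasis of $K$. Direct computation gives
$$\Phi_\eta(x)=\sum_jd_j^2\,\frac{\eta+\lambda_j\bar\rho(\lambda_j)^2}{\lambda_j+\eta},\qquad\min_{\mathbb R^n}\Phi_{2\eta}=\sum_jd_j^2\,\frac{2\eta}{\lambda_j+2\eta}.$$
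Since $\Phi_{\widetilde\eta}(x_k)\le\Phi_{\widetilde\eta}(x)\le\Phi_\eta(x)$, it follows that
$$2\eta\|x_k\|^2\ge\Phi_{2\eta}(x_k)-\Phi_{\widetilde\eta}(x_k)\ge\min_{\mathbb R^n}\Phi_{2\eta}-\Phi_\eta(x)\ge\frac\eta4\sum_j\frac{\lambda_jd_j^2}{(\lambda_j+\eta)^2}.$$

We have $d_j^2\ge\theta_2\lambda_js_j^2$, with $s_j$ independent standard normal. Hence
$$\|x_k\|^2\ge\frac{\theta_2}{32}\sum_{j:\,\lambda_j\ge\eta}s_j^2 .$$
The index set is deterministic and has at least $cN_k$ elements. The sum is therefore at least $cN_k$, except with probability $e^{-cN_k}$. Combining this with (22) proves the proposition. ∎

## References

[1] K. A. Hall-Hooper, A. K. Saibaba, J. Chung and S. M. Miller. Efficient iterative methods for hyperparameter estimation in large-scale linear inverse problems. arXiv:2311.15827, 2023.

[2] Q. Zhou, W. Liu, J. Li and Y. M. Marzouk. An approximate empirical Bayesian method for large-scale linear-Gaussian inverse problems. arXiv:1705.07646, 2017.

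[3] H. Li. Data-informed posterior approximation for Bayesian linear inverse problems. arXiv:2605.20770, 2026.

[4] S. Reilly and G. Stadler. Amortized low-rank approximation for hyperparameter marginalization in PDE-governed Bayesian inverse problems. arXiv:2607.03355, 2026.

[5] J. Chung, S. M. Miller, M. Sabaté Landman and A. K. Saibaba. Efficient hyperparameter estimation in Bayesian inverse problems using sample average approximation. arXiv:2412.02773, 2024.

[6] J. Wenger, G. Pleiss, P. Hennig, J. P. Cunningham and J. R. Gardner. Preconditioning for scalable Gaussian process hyperparameter optimization. arXiv:2107.00243, 2021.

[7] B. Stankewitz and B. Szabó. Contraction rates for conjugate gradient and Lanczos approximate posteriors in Gaussian process regression. arXiv:2406.12678, 2024.

[8] M. L. Stein, J. Chen and M. Anitescu. Stochastic approximation of score functions for Gaussian processes. *Ann. Appl. Stat.* 7, 2013.

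[9] C. R. Rao. Estimation of variance and covariance components: MINQUE theory. *J. Multivariate Anal.* 1, 1971.

[10] N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. *SIAM Rev.* 53, 2011.

[11] O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.* 48, 1986.

[12] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. arXiv:1911.02212, 2019.

[13] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840, 2026.

[14] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM* 71, 2024.

[15] M. Dereziński, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

[16] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.

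[17] Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62, 2016.
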